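# A Label-Directed Algorithm for Maximum Flow in Strongly Polynomial Near-Quadratic Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin and Ahuja (1987) used node labels to find a maximum flow in $O(n^2m)$ time. The best strongly polynomial bounds published since then are $O(nm)$ and, for dense networks, $O(n^3/\log n)$. We give a strongly polynomial Las Vegas algorithm that runs in $O(n^2\log^{O(1)}n)$ expected time on any directed network with $n$ nodes, no parallel arcs and arbitrary real capacities. For dense networks this is the size of the input, up to logarithmic factors.

The algorithm is a deterministic reduction to maximum flow problems with polynomially bounded integer capacities and $O(n^2\log^2 n)$ arcs in total. These are solved by the near-linear algorithm of Wice (2026). The reduction is directed by labels that estimate positions in a topological order, and it needs no transitive closure. We also give applications to node-capacitated flows and to parametric minimum cuts at prescribed parameter values.

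## 1. Introduction

This paper gives a faster strongly polynomial algorithm for the maximum flow problem. An algorithm is **strongly polynomial** if its number of arithmetic operations and comparisons is polynomial in the numbers $n$ of nodes and $m$ of arcs, and if on rational input it creates only numbers of polynomial length.

The first such algorithms are due to Dinic (1970) and Edmonds and Karp (1972). Sleator and Tarjan (1983) reached $O(nm\log n)$ with dynamic trees, and Goldberg and Tarjan (1988) reached $O(nm\log(n^2/m))$ with distance labels. Orlin and Ahuja (1987) applied distance labels to augmenting paths. They obtained $O(n^2m)$ time, and $O(nm\log U)$ time for integer capacities at most $U$. The algorithms of King, Rao and Tarjan (1994) and Orlin (2013) together give $O(nm)$. For dense networks, Cheriyan, Hagerup and Mehlhorn (1996) give $O(n^3/\log n)$.

Much better bounds are known when the time may depend on $\log U$. Near-linear time on dense networks was achieved by van den Brand et al. (2021), and combinatorially by Bernstein et al. (2025). Chen et al. (2022) and van den Brand et al. (2023) obtained $m^{1+o(1)}\log U$ on all networks. Wice (2026) recently replaced the factor $m^{o(1)}$ by logarithms.

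The work closest to ours is that of Dadush, Orlin, Sidford and Végh (2025). They reduce arbitrary capacities to small integers by means of a data structure related to transitive closure. With randomization they obtain $\tilde O(n^{\omega-1}m_c)$ time, where $m_c$ counts nodes and arcs of finite capacity, and $\omega$ is the exponent of matrix multiplication. For general networks they list a bound of $O((nm)^{1-\varepsilon})$ as a long-standing open problem. Karczmarz and Pilarski (2026) parallelize their method with $\tilde O(nm)$ work.

We prove the following.

**Main Theorem.** *Consider a directed network with $n$ nodes, no parallel arcs and nonnegative real capacities. A deterministic algorithm finds a maximum flow using $O(n^2\log^3 n)$ operations, together with maximum flow computations on networks that have integer capacities $n^{O(1)}$ and $O(n^2\log^2 n)$ arcs in total. Consequently, the problem has a strongly polynomial Las Vegas algorithm with expected running time $O(n^2\log^{O(1)}n)$.*

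Up to logarithms, this removes the factor $m$ from the bound of Orlin and Ahuja. It gives $O((nm)^{1-\varepsilon})$ whenever $m\ge n^{1+\Omega(1)}$. Since no factor $n^{o(1)}$ is lost, the bound is optimal for dense networks up to logarithmic factors. It does not improve on $O(nm)$ when $m/n$ is below a fixed power of $\log n$. The last sentence of the theorem uses Wice's preprint as a black box; the reduction does not depend on it.

Two ingredients come from earlier work. The outer loop contracts arcs of very large residual capacity, as in Orlin (1993, 2013). Its use of an integer solver, auxiliary arcs and rounding of small residual capacities follows Dadush et al. (2025). The labels are a variant of those used by Bender, Fineman, Gilbert and Tarjan (2016) for incremental topological ordering.

The new ingredient is a sweep through the labels that selects the arcs given to the integer solver. We analyze the sweep against the labels that the algorithm will hold two phases later. This shows that an expensive sweep is always followed by a comparable amount of contraction or relabeling.

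Section 2 fixes notation and Section 3 describes the labels. Section 4 gives the outer loop and Section 5 the sweep. Section 6 bounds the running time, and Section 7 contains applications.

## 2. Notation

Let $V$ be the node set, with $n=|V|\ge3$, source $s$ and sink $t$. Every ordered pair $(v,w)$ of distinct nodes is an arc with finite capacity $u(v,w)\ge0$; missing arcs have capacity zero. We reset the capacities of all arcs entering $s$ or leaving $t$ to $\infty$ and call these arcs **auxiliary**. This does not change the maximum flow value $\nu$. Two opposite arcs form a **pair**. Logarithms are to base 2.

A **pseudoflow** is a function $f\le u$ with $f(v,w)=-f(w,v)$. Its **residual capacities** are $r=u-f$. The **excess** of $v$ is $e(v)=\sum_w f(w,v)$, and $e(X)$ is the total excess of a set $X$. A pseudoflow is a **flow**, of value $e(t)$, if $e$ vanishes outside $\{s,t\}$. The two residual capacities of a pair have a constant sum. The pair is **two-way** if both are positive, and **one-way** otherwise.

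A **cut** is a set $X$ with $t\in X$ and $s\notin X$. We write $u(X)$ and $r(X)$ for the total capacity and residual capacity of the arcs entering $X$. No auxiliary arc enters a cut, and

$$u(X)=r(X)+e(X).\tag{1}$$

We use three known results.

**F1.** An integral maximum flow in a network with $m'$ arcs, no isolated nodes and integer capacities at most $U$ can be found by a Las Vegas algorithm in $O(m'\log^{O(1)}(m'+U))$ expected time (Wice 2026). It can be found deterministically in $(m')^{1+o(1)}\log U$ time (van den Brand et al. 2023).

**F2.** The strong components of an $n$-node digraph can be maintained deterministically under insertions of distinct arcs in $O(n^2\log n)$ total time (Bender et al. 2016).

**F3.** The cycles of a flow on $m'$ arcs can be cancelled in $O(m'\log n)$ operations (Sleator and Tarjan 1983).

## 3. Position Labels

Our algorithm marks arcs as **abundant**, in batches, and never removes a mark. A **component** is a strong component of the abundant arcs. Let $H$ be the simple acyclic digraph on the components that has an arc $(a,b)$ whenever an abundant arc goes from $a$ to $b$. We store one such abundant arc as its representative.

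Each component $a$ has an integer **label** $d(a)$, initially 1. For $k\ge0$, an arc $(a,b)$ of $H$ is **$k$-short** if

$$\lfloor d(b)/2^k\rfloor\le\lfloor d(a)/2^k\rfloor+1.$$

This holds if $d(b)-d(a)\le2^k$, and it implies $d(b)-d(a)<2^{k+1}$. A $k$-short arc is also $(k+1)$-short.

The **rank** of $(a,b)$ is $-1$ if $d(a)\ge d(b)$. Otherwise it is the least $k$ for which the arc is $k$-short. Each component keeps its entering and leaving arcs in lists by rank. After each batch we restore two conditions at every component $b$.

**C1.** Every arc $(a,b)$ of $H$ has $d(a)<d(b)$.

**C2.** For every $k\ge0$, at most $2^{k+2}$ arcs entering $b$ are $k$-short.

The following steps do this.

**update.** Find the new components by F2. A merged component receives the largest label of its parts. Delete the arcs of $H$ incident to those parts, and create the arcs now missing from $H$. While C1 or C2 fails at some $b$, perform relabel($b$).

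**relabel($b$).** Let $k$ be the largest index for which C2 fails at $b$, or 0 if there is none. Raise $d(b)$ to the next multiple of $2^k$. Let $2^h$ be the largest power of two dividing the new label. Recompute the rank of every entering arc of rank at most $h+1$, and of every leaving arc of rank between $0$ and $h+1$.

An arc of $H$ is **touched** when it is created, is deleted, or has its rank recomputed.

**Lemma 1.** *Labels never decrease and never exceed $n$. All updates together make $O(n^2\log^2n)$ touches and take $O(n^2\log^3n)$ time. If $(a,b)$ has rank $j\ge1$ and $\lfloor d(a)/2^{j-1}\rfloor$ later increases, then the arc is touched in the meantime.*

**Proof.** Let $\alpha(b)$ be the number of nodes that reach $b$ along abundant arcs, including the nodes of $b$. We show that $d\le\alpha$. Marking and merging preserve this inequality.

Suppose C2 fails at $b$ for $k$. Among the tails of the $k$-short arcs entering $b$, let $a$ be first in a topological order. None of the other tails reaches $a$, so
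$$\alpha(b)\ge\alpha(a)+2^{k+2}>d(b)+2^{k+1}.$$
If only C1 fails, on an arc $(a,b)$, then $\alpha(b)>\alpha(a)\ge d(b)$. In both cases the new label is at most $\alpha(b)$.

A relabel changes $\lfloor d(b)/2^j\rfloor$ exactly for $j\le h$. Ranks above $h+1$ are therefore unaffected, and leaving arcs of rank $-1$ keep that rank. Thus the stored ranks stay correct. The last assertion of the lemma also follows.

Since $h+1>k$, a relabel touches at most $2^{h+3}$ entering arcs. A component has at most $n/2^h$ relabels with a given $h$, and fewer than $2n$ components ever exist. Hence there are $O(n^2\log n)$ touches from heads. Each merge creates $O(n)$ arcs, so there are $O(n^2)$ creations and deletions.

It remains to count touches from tails. For an arc of rank $j\ge1$, the difference
$$\lfloor d(b)/2^{j-1}\rfloor-\lfloor d(a)/2^{j-1}\rfloor$$
is 2 or 3. A touch from the tail decreases this difference. A relabel of the head either touches the arc or leaves the difference unchanged. So, in the absence of touches from the head, two touches from the tail lower the rank. One suffices at rank 0. Each creation or touch from the head thus accounts for $O(\log n)$ touches from the tail.

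Each touch or relabel needs $O(\log n)$ time to maintain the lists and test C1 and C2. ❑

## 4. The Scaling Algorithm

Let $S$ and $T$ be the components of $s$ and $t$. The other components are **inner**. The **imbalance** is the sum of $|e(a)|$ over the inner components. An arc or pair is **external** if its ends lie in different components. A cut is **closed** if no abundant arc enters it. A closed cut is a union of components, and we also regard it as a set of components.

Let $\Gamma$ be the least power of two with $\Gamma\ge16n^2$. The algorithm works in phases. Each phase has a scale $\Delta$ and a unit $\delta=\Delta/\Gamma^{10}$; a subscript indicates the phase when needed.

**initialize.** In every pair, saturate an arc of finite capacity. No arc is abundant. Let $\Delta$ be the imbalance.

**merge.** Mark every external arc with $r>\Gamma\Delta$ as abundant, and perform update. If $\Delta=0$, stop.

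**discharge.** For each inner component $a$ with $e(a)\ge\delta$, send $e(a)$ units from a node of $a$ to $s$. For each with $e(a)\le-\delta$, send $-e(a)$ units from $t$ to a node of $a$. Both operations use auxiliary arcs.

**augment.** Call an external arc **active** if it is not abundant and has $r\ge\delta$. Let $N$ be the network on the components consisting of the arcs of $H$, with infinite capacity, and the active arcs, with capacity $\lfloor r/\delta\rfloor$. Let $\kappa(X)$ be the capacity in $N$ of a closed cut $X$. Find a closed cut $P$ and an integral $S$–$T$ flow $g$ in $N$, with at most $2\Gamma^{10}$ units on each arc, whose value $|g|$ satisfies
$$\kappa(P)-|g|\le\Gamma^3.\tag{2}$$
Add $\delta g$ to $f$, using the representatives of the arcs of $H$.

**round.** In each external two-way pair whose smaller residual capacity is at most $4\Gamma^3\delta$, saturate an arc with that smaller residual capacity.

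**rescale.** Let $\Delta'=\Gamma^4\delta=\Delta/\Gamma^6$. Let $\rho$ be the largest of the values $|e(a)|$ for inner $a$ and the residual capacities not exceeding $\Delta'$ on external arcs. Set $\Delta=\min(\Delta',\Gamma\rho)$ and begin the next phase at merge.

Section 5 implements augment, usually without constructing all of $N$. Let $\kappa^*$ be the maximum flow value in $N$. At the start of augment, every closed cut satisfies

$$\delta\kappa(X)\le r(X)\le\delta(\kappa(X)+n^2).\tag{3}$$

**Lemma 2.** *At the start of each phase, the imbalance is at most $\Delta$ and some cut has $r(X)\le\Delta$. An arc marked in phase $h$ keeps residual capacity greater than $(\Gamma-3)\Delta_h$. Moreover $S\ne T$, and every augment step has $\kappa^*\le2\Gamma^{10}$, so the required $g$ and $P$ exist.*

**Proof.** We use induction on the phases. Initially $r(\{t\})=0$.

An abundant arc of finite capacity loses residual capacity only in augment, and then at most $2\Delta$. The scale falls by a factor of at least $\Gamma^6$ per phase, which gives the bound for abundant arcs. A cut with $r(X)\le\Delta$ is therefore closed after merge, and $S\ne T$.

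Discharge raises the residual capacity of this cut to at most $2\Delta$. Hence $\kappa^*\le2\Gamma^{10}$. An acyclic integral maximum flow and a minimum cut of $N$ meet the requirements of augment.

Augment preserves the excess of every inner component. By (1), (2) and (3), immediately after it we have

$$\text{imbalance}\le n\delta,\qquad r(P)\le2\Gamma^3\delta.\tag{4}$$

Rounding adds at most $4n^2\Gamma^3\delta$ to each of these quantities, so both remain at most $\Delta'$. They are then also at most $n^2\rho\le\Gamma\rho$. This completes the induction. ❑

**Lemma 3.** *After the merge step of any phase $k$, the pseudoflow can be converted in $O(n^2)$ operations into a flow of value at least $e(T)-\Delta_k$. Every cut that is closed at this moment has $u(X)\le\nu+\Gamma^2\Delta_k$.*

**Proof.** First discharge every inner component, however small its excess. This lowers $e(T)$ by at most $\Delta_k$. Then undo the merges of phases $k,k-1,\dots,1$ as follows.

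A component formed in phase $i$ consists of parts that are strongly connected by abundant arcs. Choose a root part, taking the part that contains $s$ or $t$ if there is one. Send the positive excesses of the other parts to the root along an in-tree. Fill their deficits from the root along an out-tree. All inner parts then have excess zero, and the part containing $t$ inherits the excess of its component.

We check that capacities are respected. Let $Z_i$ be the imbalance of the partition that preceded phase $i$, measured just before the merges of that phase are undone. This imbalance was at most $\Delta_i$ when phase $i$ began. Summed over all pairs, phase $j$ changes $f$ by at most $2n^2\Delta_j$, and undoing its merges changes $f$ by at most $2nZ_j$. Thus
$$Z_i\le\Delta_i+4n^2\sum_{j=i}^k\Delta_j+4n\sum_{j=i+1}^kZ_j.$$
Backward induction gives $Z_i\le6n^2\Delta_i$.

A tree arc is used only for the phase $i$ in which its ends were merged, and it carries at most $Z_i$. It was marked in a phase $h\le i$, so by Lemma 2 it has enough residual capacity.

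At most $n$ phases contain a merge. Finding the trees requires examining each pair only at the merge that joins its ends. The time is therefore $O(n^2)$.

Finally, a closed cut has $r(X)\le n^2\Gamma\Delta_k$ and $e(X)\le e(T)+\Delta_k\le\nu+2\Delta_k$. Now apply (1). ❑

The **horizon** of phase $i$ is the moment just after the merge step of phase $i+2$, or of the last phase if that comes earlier. The scale at the horizon is at most $\delta_i/\Gamma^2$. By Lemma 3,

$$u(X)\le\nu+\delta_i\quad\text{for every cut }X\text{ closed at the horizon of phase }i.\tag{5}$$

Such a cut is also closed during phase $i$.

**Lemma 4.** *There are $O(n^2)$ phases. If $m_i$ is the number of active arcs in phase $i$, then $\sum_i m_i=O(n^2)$.*

**Proof.** Suppose an external pair is two-way at the end of phase $i$. Both its residual capacities exceeded $4\Gamma^3\delta_i$ after augment. By (1) and (4), a closed cut $X$ separating its ends has
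$$u(X)-u(P)>2\Gamma^3\delta_i-n\delta_i>\delta_i.$$
By (5), no such cut is closed at the horizon.

Any two distinct components are separated by a closed cut: take the ancestors in $H$ of the one that is earlier in a topological order. Hence the ends of the pair have been merged by the horizon. Each pair is therefore external and two-way at only $O(1)$ phase boundaries.

Next consider a pair that is one-way at the start of a phase and is not changed by discharge. It contains an active arc only if the constant sum of its capacities lies in $[\delta,\Gamma\Delta]$. This happens in at most two phases.

All other active arcs are created by discharges, so we count those. The flow on a pair differs between the start and the end of a phase only if the pair is external and one of the following holds:

- It is two-way at one of those moments.
- It is one-way at both moments and has been reversed. Its capacities are then finite, and it contained an active arc of the kind just counted.

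There are $O(n^2)$ such changes. Hence the excesses of components, read after each merge step, change $O(n^2)$ times in total. An unchanged excess is discharged only when its absolute value lies in $[\delta,\Delta]$, and so at most twice. This gives $O(n^2)$ discharges and $\sum_i m_i=O(n^2)$.

In every phase except the first and the last, the preceding value of $\rho$ lies in $[\delta,\Delta]$. That phase therefore has a merge of components, a discharge or an active arc. ❑

**Theorem 1.** *The scaling algorithm, followed by the conversion of Lemma 3 and cycle cancellation, computes a maximum flow in the original network.*

**Proof.** By Lemma 4 the algorithm reaches $\Delta=0$. The imbalance is then zero and a closed cut has $r(X)=0$, so $u(X)=e(T)$. Lemma 3 produces a flow of this value. After F3 is applied, the flow is a sum of simple $s$–$t$ paths and uses no auxiliary arc. ❑

## 5. The Label-Directed Augment Step

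Fix a phase $i$. The graph $H$ may have $\Omega(n^2)$ arcs, so we cannot give it to the integer solver in every phase. Instead we make **trials** with a parameter $L=0,1,2,4,\dots$

A trial proposes a closed cut $P$ and a set $F$ of arcs of $H$. It computes a maximum flow $g$ using only $F$ and the active arcs, with all capacities capped at $2\Gamma^{10}$. It **succeeds** if (2) holds, and the first success ends the step. Trials do not change the labels.

- For $L=0$, the proposal is $P=\{T\}$ and $F=\emptyset$.
- For $1\le L<n$, the proposal comes from the sweep below.
- For $L\ge n$, the proposal is a minimum cut of $N$ and all arcs of $H$. This trial always succeeds.

A **link** is an unordered pair of components joined by at least one active arc. Its **weight** is the total capacity in $N$ of the active arcs between them, in both directions. Weights are positive integers below $2^J$, where $J=O(\log n)$. A link has **class** $j$ if its weight lies in $[2^{j-1},2^j)$.

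For a set $Y$ of components, let $\mu_j(Y)$ be the total weight of the links of class at most $j$ inside $Y$. For closed cuts $Y\supseteq P$, define

$$\phi_j(Y)=\kappa(Y)+\mu_j(Y\setminus P)-(\Gamma^2+5L\,2^j)\,|Y\setminus P|.$$

The second term cancels the interaction due to light links, so these links need not be listed when $\phi_j$ is minimized. The last term compensates for this cancellation and for rounding errors.

The sweep starts with $P=\{T\}$ and $F=\emptyset$. It performs a **stage** for each of $\ell=d(T)+L,\ d(T)+2L,\dots$, through the first value that is at least $n$. A stage has two steps.

**open.** Let $A$ be the set of inner components $a\notin P$ with $d(a)\le\ell$. For each $a\in A$, add to $F$ its list of leaving arcs of rank $j$, unless that list was added earlier, for every $j$ such that
$$2^j\le L\qquad\text{or}\qquad\lfloor\ell/2^{j-1}\rfloor\ge\lfloor d(a)/2^{j-1}\rfloor+2.$$

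**select.** Let $C_{J+1}$ consist of $P$ and those $b\in A$ that are entered by at most $5L$ arcs of $H$ from outside $P$. For $j=J,J-1,\dots,0$, do the following.

1. Let $C_j$ be the largest minimizer of $\phi_j$ among closed cuts $Y$ with $P\subseteq Y\subseteq C_{j+1}$.
2. If $j=0$, or if more than $10L|C_j\setminus P|$ links of class $j$ lie inside $C_j\setminus P$, set $P=C_j$ and end the stage.

The trial is abandoned as soon as the sum of $|A|$ over its stages exceeds $5n$, or $|F|$ exceeds $5nL\log^2n$.

**Lemma 5.** *After each open step, $F$ contains every arc of $H$ that enters a member of $A$ from outside $P$. A trial takes $O(1+m_i+nL\log^2n)$ time outside the integer solver. The networks given to the solver have that many arcs in total, and capacities $n^{O(1)}$.*

**Proof.** Let $(a,b)$ be such an arc, of rank $j$. By C1, $d(a)<d(b)\le\ell$, so $a\in A$. If $j\ge1$, the arc is not $(j-1)$-short, and the second condition of open holds. If $j=0$, the first condition holds. This proves the first assertion.

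The cost bound is immediate for $L=0$ and $L\ge n$, so consider a sweep. Keep the arcs of $F$ in lists at their heads, and remove an arc from its list when its tail joins $P$. These lists identify $C_{J+1}$ and supply at most $5L|A|$ closure constraints.

For $a\notin P$, let $p(a)$ be the active capacity into $a$ from outside $P$, minus the active capacity from $a$ into $P$. Maintaining $p$ and $\kappa(P)$ costs $O(m_i+n)$ per trial. For closed $Y\supseteq P$,
$$\phi_j(Y)=\kappa(P)+\sum_{a\in Y\setminus P}\bigl(p(a)-\Gamma^2-5L\,2^j\bigr)-\bigl(\mu_J-\mu_j\bigr)(Y\setminus P).$$

Thus $\phi_j$ is a linear function minus nonnegative pair terms. It is submodular, and its largest minimizer under the closure constraints is found by one minimum cut computation (Picard and Ratliff 1975). The network has $O(1)$ arcs for each component, closure constraint and link of class above $j$ within $C_{j+1}\setminus P$. A constraint whose tail is outside $C_{j+1}$ simply excludes its head. Infinite capacities can be replaced by $n^{O(1)}$.

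For each $j'>j$ the stage did not end at $j'$. Hence at most $10L|A|$ links of class $j'$ lie inside $C_{j'}\setminus P$, a set containing $C_{j+1}\setminus P$. Given lists of these links, each network has size $O(JL|A|)$ and is built in that time. The total over the trial is $O(J^2Ln)$.

To maintain the lists, we show that $C_j$ only grows from one of its computations to the next. This is a monotonicity argument of the kind in Topkis (1978). The claim is clear for $j=J+1$. Assume it for $j+1$. Let $C,\phi$ and $C',\phi'$ be the minimizer and the function at an earlier and a later stage. Because $P$ grows, $\phi'-\phi$ is nonincreasing under inclusion. Therefore
$$\phi'(C\cup C')-\phi'(C')\le\phi(C\cup C')-\phi(C')\le\phi(C)-\phi(C\cap C')\le0.$$
The cut $C\cup C'$ is feasible at the later stage, and $C'$ is the largest minimizer. Hence $C\subseteq C'$.

A component therefore scans its links of class $j$ only once, when it enters $C_j$. A link is discarded permanently when one of its ends joins $P$. This costs $O(m_i+nJ)$ in all. The final flow computation has at most $m_i+|F|$ arcs. ❑

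We next determine when a trial succeeds. For a present component $a$, let $y(a)\ge d(a)$ be the label at the horizon of the component that then contains $a$. We use four measures of what happens between now and the horizon:

- $c$ is the decrease in the number of components.
- $\tau=y(T)-d(T)$.
- $\Lambda=\sum_a(y(a)-d(a))$.
- $\Theta$ is the number of touches.

These quantities appear only in the analysis. Because of the auxiliary arcs and C1, we have $y(T)\le y(a)\le y(S)$. Equality holds only if $a$ merges with $T$ or $S$, respectively. For $\ell\ge y(T)$, put
$$X_\ell=\{a:\ y(a)\le\ell,\ y(a)<y(S)\}.$$

**Lemma 6.** *(a) Each $X_\ell$ is a closed cut with $\kappa(X_\ell)\le\kappa^*+\Gamma$.*

*(b) Let $L\ge c$ be a power of two. Each component $z$ has at most $5L$ neighbors $a$ in $N$, in either direction, with $y(z)-L\le y(a)\le y(z)$.*

**Proof.** (a) By C1, $X_\ell$ is closed at the horizon, and hence now. Let $Y$ be a minimum cut of $N$. By (5), $u(X_\ell)\le u(Y)+\delta$. The imbalance is at most $n\delta$, so (1) and (3) give $\kappa(X_\ell)\le\kappa^*+n^2+n+1$.

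(b) Neighbors in $N$ are joined by an abundant arc, or by a pair whose residual capacities sum to at least $\delta$. At the horizon, one arc of such a pair has residual capacity at least $\delta/2$, which exceeds the threshold for marking. So at the horizon $a$ and $z$ lie in the same component or in adjacent ones.

In the second case, C1 directs the arc from the component of $a$ to that of $z$, and this arc is $(\log L)$-short. By C2 there are at most $4L$ such arcs. Their tails and the component of $z$ together contain at most $4L+c$ present components other than $z$. ❑

Fix an acyclic maximum flow $g^*$ in $N$. For every closed cut $Y$, the residual capacity entering $Y$ under $g^*$ equals $\kappa(Y)-\kappa^*$. In particular, $g^*$ sends at most this amount out of $Y$.

**Lemma 7.** *Suppose $L\ge\max(c,\tau)$. After every completed stage $\ell$ of the sweep,*
$$X_\ell\subseteq P\qquad\text{and}\qquad\kappa(P)\le\kappa^*+3n\Gamma^2.$$

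**Proof.** We use induction on the stages. Since $L\ge\tau$, the set $X=X_\ell$ is defined at every stage. Let $P$ denote the cut at the start of the stage. Every $a\in X\setminus P$ satisfies

$$\ell-L<y(a)\le\ell.\tag{6}$$

At the first stage this follows from $d(a)>d(T)$. At later stages it follows from $X_{\ell-L}\subseteq P$.

Since $d\le y$, we have $X\setminus P\subseteq A$. An arc $(a,b)$ of $H$ with $b\in X$ has $a\in X$ and $y(a)\le y(b)$. By (6) and Lemma 6(b), $X\subseteq C_{J+1}$.

Assume now that $X\subseteq C_{j+1}$. We show that $X\subseteq C_j$. Put $Y=X\cap C_j$ and $Z=X\setminus C_j$, and suppose $Z\ne\emptyset$. Let $M$ be the total weight of the links of class at most $j$ that lie inside $X\setminus P$ and meet $Z$. The submodularity of $\phi_j$, and then of $\kappa$, gives

$$\begin{aligned}\phi_j(C_j\cup X)-\phi_j(C_j)&\le\phi_j(P\cup X)-\phi_j(P\cup Y)\\&\le\kappa(X)-\kappa(Y)+M-(\Gamma^2+5L\,2^j)|Z|.\end{aligned}\tag{7}$$

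The links counted in $M$ are of two kinds.

A link of the first kind has an end $z\in Z$ whose $y$-value is at least that of its other end. By (6) and Lemma 6(b), there are at most $5L|Z|$ such links. Their weight is at most $5L\,2^j|Z|$.

A link of the second kind joins some $z\in Z$ to some $a\in Y$ with $y(z)<y(a)$. The cut $X_{y(z)}$ contains $z$ but not $a$. By Lemma 6(a), the residual capacity under $g^*$ from $a$ to $z$ is at most $\Gamma$. So the residual capacity from $z$ to $a$ is at least the weight of the link minus $\Gamma$. This residual capacity enters $Y$. There are at most $n|Z|$ such links, so their weight is at most $\kappa(Y)-\kappa^*+n\Gamma|Z|$.

The right side of (7) is therefore at most
$$\kappa(X)-\kappa^*+(n\Gamma-\Gamma^2)|Z|\le\Gamma+(n\Gamma-\Gamma^2)|Z|<0.$$
This contradicts the choice of $C_j$. Hence $X$ lies in every $C_j$ that is computed, and so in the new cut $P$.

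It remains to bound $\kappa$. Suppose the stage ends with $C=C_j$. If $j\ge1$, the stopping rule gives $\mu_j(C\setminus P)\ge5L\,2^j|C\setminus P|$. If $j=0$, we have $5L\le\Gamma^2$. In either case,
$$\kappa(C)\le\phi_j(C)+2\Gamma^2|C\setminus P|.$$

At every stage $\phi_j(C)\le\phi_j(P)=\kappa(P)$. At the first stage $X$ is also feasible. By (6) and Lemma 6(b), $X\setminus P$ contains at most $5L|X\setminus P|$ links, so
$$\phi_j(C)\le\phi_j(X)\le\kappa(X)\le\kappa^*+\Gamma.$$
Summing over the stages gives $\kappa(P)\le\kappa^*+\Gamma+2n\Gamma^2$. ❑

**Lemma 8.** *If $c=0$, the trial with $L=0$ succeeds. If $c\ge1$, every trial with*
$$L\ge L^*:=\max\Bigl\{c,\ \tau,\ \frac{\Lambda}{n},\ \frac{\Theta}{n\log^2n}\Bigr\}$$
*succeeds.*

**Proof.** Decompose $g^*$ into simple $S$–$T$ paths. Any subcollection of these paths respects the cap $2\Gamma^{10}$. The arcs of $H$ on the paths join inner components.

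If $c=0$, then $X_{y(T)}=\{T\}$, so $\kappa(\{T\})\le\kappa^*+\Gamma$. Each arc $(a,b)$ of $H$ leaves the cut $X_{y(a)}$, and there are at most $n$ such cuts. Removing all paths that use $H$ loses at most $n\Gamma$ units. Thus (2) holds.

Now let $c\ge1$ and $L^*\le L<n$. We first show that the trial is not abandoned, by considering the sweep run without its two limits.

Suppose $a$ does not merge with $S$ by the horizon. By Lemma 7, $a$ belongs to $A$ only at stages with
$$d(a)\le\ell<y(a)+L.\tag{8}$$
There are at most $2+(y(a)-d(a))/L$ such stages. At most $c$ components merge with $S$, and each belongs to $A$ at most $n/L+1$ times. Hence
$$\sum|A|\le2n+\Lambda/L+c(n/L+1)\le5n.$$

By C2, at most $4nL$ arcs have a rank $j$ with $2^j\le L$. Consider any other arc of $F$, with tail $a$ and rank $j$, so that $2^{j-1}\ge L$. If $a$ merges by the horizon, the arc is deleted. Otherwise (8) and the rule in open give
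$$\lfloor y(a)/2^{j-1}\rfloor>\lfloor d(a)/2^{j-1}\rfloor,$$
and the arc is touched by Lemma 1. Thus $|F|\le4nL+\Theta\le5nL\log^2n$, and the trial is not abandoned.

Finally, let $(a,b)\notin F$ be an arc of $H$ between inner components. Consider the stage at which $b$ first belongs to $A$. By Lemma 5, $a$ is already in $P$. So the arc leaves a cut produced by an earlier stage.

There are at most $n$ stages, and by Lemma 7 the flow $g^*$ sends at most $3n\Gamma^2$ units out of each of their cuts. Removing the paths that use arcs of $H$ outside $F$ shows that $|g|\ge\kappa^*-3n^2\Gamma^2$. Therefore $\kappa(P)-|g|\le6n^2\Gamma^2\le\Gamma^3$. ❑

## 6. Complexity of the Algorithm

**Theorem 2.** *Whichever integral maximum flows the solver returns, the networks given to it have $O(n^2\log^2n)$ arcs in total and capacities $n^{O(1)}$. The rest of the algorithm uses $O(n^2\log^3n)$ operations. On rational input, all numbers have polynomial length.*

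**Proof.** Fix an execution. Each update falls between the augment step and the horizon of at most two phases. By Lemma 1,
$$\sum_i c_i\le2n,\qquad\sum_i\tau_i\le2n,\qquad\sum_i\Lambda_i\le2n^2,\qquad\sum_i\Theta_i=O(n^2\log^2n).$$

Let $L_i$ be the parameter of the last trial in phase $i$. By Lemma 8, $L_i=0$ if $c_i=0$, and $L_i\le2L_i^*$ otherwise. Hence $\sum_iL_i=O(n)$.

A phase has $O(\log n)$ trials, whose parameters sum to at most $2L_i$. By Lemmas 4 and 5, the total cost of the trials, and the total size of their networks, is
$$O\Bigl(\sum_i(1+m_i)\log n+n\log^2n\sum_iL_i\Bigr)=O(n^2\log^2n).$$

For the other steps, keep the external non-abundant arcs in a search tree ordered by $r$, and the inner components in a search tree ordered by $|e|$. Keep also a list of the external two-way pairs. A pair is removed from these structures when its ends merge.

Every arc or component that is marked, found active or changed then costs $O(\log n)$ time. This covers grouping the active arcs into links. It also covers computing $\lfloor r/\delta\rfloor$ by binary search, since active arcs have $r\le(\Gamma+1)\Delta$. Together with Lemmas 1 and 3 and F3, this gives $O(n^2\log^3n)$ operations.

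Let $Q$ be a common denominator of the input capacities. By induction, the scales and finite flow quantities of phase $i$ are integer multiples of $1/(Q\Gamma^{10i})$. Their magnitudes are at most $n^{O(1)}$ times the largest input capacity. There are $O(n^2)$ phases, so all lengths are polynomial. ❑

**Theorem 3.** *In a network with $n$ nodes, no parallel arcs and real capacities, a maximum flow can be found by a strongly polynomial Las Vegas algorithm in $O(n^2\log^{O(1)}n)$ expected time. It can be found by a deterministic strongly polynomial algorithm in $n^{2+o(1)}$ time.*

**Proof.** Use the solvers of F1 in Theorems 1 and 2. The bound on the total size of the calls holds in every execution, so their expected times may be summed. ❑

Theorems 1–3 prove the Main Theorem.

## 7. Applications

Maximum flow with node capacities, maximum bipartite $b$-matching with real amounts, and maximum weight closure have standard formulations as maximum flow problems on $O(n)$ nodes. When the optimum is finite, each infinite capacity may be replaced by a number larger than the sum of the finite ones. Theorem 3 solves all three problems in strongly polynomial $O(n^2\log^{O(1)}n)$ expected time. Dadush et al. (2025) obtained $\tilde O(n^\omega)$ for them using fast matrix multiplication.

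We also consider the parametric networks of Orlin and Ahuja (1987). The capacities of the source arcs are nondecreasing linear functions of $\lambda$, and the other capacities are fixed.

**Theorem 4.** *Given $\lambda_1<\dots<\lambda_k$ at which all capacities are nonnegative, nested minimum cuts for these values can be found in strongly polynomial $O(k+n^2\log^{O(1)}n\cdot\log(k+1))$ expected time. The output gives, for each node, the last index at which it lies on the sink side, if there is one.*

**Proof.** The smallest sink side of a minimum cut can only shrink as $\lambda$ increases (see Gallo, Grigoriadis and Tarjan 1989). Compute this set $X$ at the middle value by Theorem 3. Recurse on the smaller values with $X$ contracted into $t$, and on the larger values with $V\setminus X$ contracted into $s$. Combine parallel arcs, and omit subproblems that contain only terminals.

At each of the $O(\log(k+1))$ levels, the subproblems have disjoint sets of nonterminal nodes. The squares of their node counts therefore sum to $O(n^2)$. ❑

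Theorem 4 treats prescribed parameter values only. It does not locate all breakpoints.

## 8. Summary and Conclusions

We have reduced maximum flow with real capacities to small-integer problems of total size $O(n^2\log^2n)$. With the solver of Wice (2026), the expected running time on dense networks is linear in the size of the input up to logarithmic factors, whatever the capacities.

The labels serve two purposes. Their current values select the arcs that a phase examines, and their later increases pay for the selection. Two costs remain quadratic on sparse networks: the labels may rise by $\Theta(n^2)$ in total, and every sweep may visit all components. Both would have to be reduced for this method to give a near-linear bound at all densities.
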